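# A Hybrid Algorithm for Generalized Equilibrium and Fixed Point Problems without a Common Solution, and the Optimal Dimension-Free Residual

Claude

*Autonomous unpublished manuscript*

We study two generalized equilibrium problems and the fixed point problem of a strict pseudocontraction in a Hilbert space, without assuming a common solution or exact evaluations. Given that some point within distance $R$ of the starting point has residual at most $\eta$, a hybrid algorithm with exact evaluations converges strongly to a point with residual at most $\sqrt{\eta^2+2R\eta}$. For $\eta=0$ the limit is the nearest common solution. The bound is optimal: in dimension $d$, any method, even a randomized one, needs exponentially many evaluations to guarantee a smaller residual. For solvable problems with evaluation errors of size $\varepsilon<R$, the corresponding threshold for the best evaluated point is exactly $\sqrt{2R\varepsilon}$, and reaching a residual $\tau\in[\sqrt2\varepsilon,\sqrt{2R\varepsilon})$ costs $(2R\varepsilon/\tau^2+o(1))^d$ evaluations as $d\to\infty$.

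## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For $F:C\times C\to\mathbb R$ and $A:C\to H$, the *generalized equilibrium problem* has the solution set
$$\mathrm{EP}(F,A)=\{z\in C: F(z,y)+\langle Az,y-z\rangle\ge0\ \text{ for all }y\in C\}.$$
The mapping $A$ is *$\alpha$-inverse strongly monotone*, with $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. A mapping $T:C\to C$ is a *$\kappa$-strict pseudocontraction*, with $0\le\kappa<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C.$$

Our *data* are bifunctions $F,G$ satisfying (A1)–(A4) of Section 2, an $\alpha$-inverse strongly monotone $A$, a $\beta$-inverse strongly monotone $B$, a $\kappa$-strict pseudocontraction $T$, and a point $x_1\in C$. Put
$$\mathfrak F=\mathrm{EP}(F,A)\cap \mathrm{EP}(G,B)\cap\mathrm{Fix}(T).$$
With the resolvents of Lemma 2.1, write $U_r=T^F_r(I-rA)$ and $V_s=T^G_s(I-sB)$. Kangtunyakarn applied the shrinking projection method of Takahashi, Takeuchi and Kubota [2] to these data; see also [3].

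**Theorem 1.1** (see [1, Theorem 3.1]). *Suppose that $\mathfrak F\ne\emptyset$. Let $C_1=C$ and*
$$
\begin{gathered}
z_n=\delta_nU_{r_n}x_n+(1-\delta_n)V_{s_n}x_n,\qquad y_n=\alpha_nz_n+(1-\alpha_n)Tz_n,\\
C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1.
\end{gathered}\tag{1.1}
$$
*Assume that $r_n$ and $s_n$ stay in compact subintervals of $(0,2\alpha)$ and $(0,2\beta)$, that $\delta_n\in[0,1]$ has a limit in $(0,1)$, that $\kappa\le\alpha_n<1$, and that $\limsup\alpha_n<1$. Then $x_n\to P_{\mathfrak F}x_1$ strongly.*

The last assumption is not stated in [1], but it cannot simply be dropped. For $C=\mathbb R$, $F=G=0$, $A=B=T=0$ and $x_1=1$, one gets $x_{n+1}=(1+\alpha_n)x_n/2$. This has a positive limit if $\sum(1-\alpha_n)<\infty$.

Related theorems cover countable families [4] and continuous pseudocontractions [5], still assuming a common solution. An arbitrarily small change of the data can make $\mathfrak F$ empty. Moreover, the resolvents are implicit, and one inexact evaluation in (1.1) can remove all solutions from $C_n$.

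For empty intersections, the known results on hybrid methods describe termination or divergence [6, 7]. Least residuals can be approached when the mappings are projections [8] or when there is only one mapping [9]. The displacement bounds of [10] concern a composition or an average, not the individual problems. Kimura [11] allows nonsummable errors in the projection onto $C_n$, and Zaslavski [12] obtains approximate common fixed points under persistent computational errors. To our knowledge, the best accuracy attainable for inconsistent or inexactly evaluated common problems has not been determined.

To measure accuracy, put
$$
\begin{gathered}
S_1=U_{2\alpha},\qquad S_2=V_{2\beta},\qquad S_3=\kappa I+(1-\kappa)T,\\
\Phi(x)=\Big(\frac13\sum_{i=1}^3\|x-S_ix\|^2\Big)^{1/2},\qquad \psi(t,R)=\sqrt{t^2+2Rt}.
\end{gathered}
$$
The *residual* $\Phi$ vanishes exactly on $\mathfrak F$. Smaller step sizes are covered by decreasing $\alpha$ and $\beta$. We replace $\mathfrak F\neq\emptyset$ by the condition
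$$\text{there is }p\in C\text{ with }\|p-x_1\|\le R\text{ and }\Phi(p)\le\eta,\tag{1.2}$$
which all data satisfy for suitable $R>0$ and $\eta\ge0$. With evaluation errors at most $\varepsilon$, we prove the following.

- Given $R$, $\eta$ and the error bounds, a hybrid algorithm converges strongly to a point with residual at most $\psi(\eta+\varepsilon,R)+\varepsilon$ (Theorem 3.1).
- Without knowing $R$ or $\eta$, a restarted version reaches this accuracy up to a factor arbitrarily close to one, provided its initial radius is at most $R$. It converges to $P_{\mathfrak F}x_1$ if $\mathfrak F\ne\emptyset$ and the error bounds have lower limit zero (Theorem 3.2).
- The bound is the best possible dimension-free guarantee when $\varepsilon=0$, and is within $3\varepsilon$ of it when $\varepsilon\le R^2/(R+\eta)$ (Theorem 3.4).
- In dimension $d$, fix $q\in(0,1)$ with $\varepsilon\le qR^2/(R+\eta)$. With $q^{-d}$ evaluations, up to factors polynomial in $d$, the best guaranteed residual is $\sqrt{2R(q^2\eta+q\varepsilon)}+O(\eta+\varepsilon)$ (Theorems 3.3 and 3.4).

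Several tools are borrowed. Enlarged half-spaces were used by Kim and Xu [13] for asymptotically nonexpansive mappings. Theorem 3.3 uses the idea of Minty's parametrization [14]. Hiding a small region from a method is a classical lower bound technique [15], and thresholds of a similar kind are known for approximately convex minimization [16].

## 2. Preliminaries

The conditions on a bifunction $F$ are:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

They are required for all $x,y,z\in C$.

**Lemma 2.1** (see [17]). *Under (A1)–(A4), for $r>0$ and $x\in H$ there is exactly one $z=T_r^Fx\in C$ such that $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive.*

In particular, $\mathrm{Fix}(U_r)=\mathrm{EP}(F,A)$. The next three lemmas are standard.

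**Lemma 2.2.** *For $0<r\le2\alpha$ and $x,y\in C$,*
$$\|U_rx-U_ry\|^2\le\|x-y\|^2-\Big(1-\frac r{2\alpha}\Big)\|(I-U_r)x-(I-U_r)y\|^2,\tag{2.1}$$
$$\frac r{2\alpha}\|x-S_1x\|\le\|x-U_rx\|\le\|x-S_1x\|.\tag{2.2}$$
*The analogous statements hold for $V_s$ and $S_2$.*

*Proof.* Let $a=Ax-Ay$ and $w=(I-U_r)x-(I-U_r)y$. Firm nonexpansiveness gives
$$
\begin{aligned}
\|U_rx-U_ry\|^2&\le\|x-y-ra\|^2-\|w-ra\|^2\\
&\le\|x-y\|^2-\|w\|^2+2r\big(\|w\|\|a\|-\alpha\|a\|^2\big).
\end{aligned}
$$
The last bracket is at most $\|w\|^2/(4\alpha)$, which proves (2.1).

Let $f=U_rx-x$ and $f'=S_1x-x$. Test the inequality defining $U_rx$ at $S_1x$, and conversely. Adding and using (A2) gives $\langle f-f',f/r-f'/(2\alpha)\rangle\le0$. By Cauchy–Schwarz,
$$(\|f\|-\|f'\|)\Big(\|f\|-\frac r{2\alpha}\|f'\|\Big)\le0,$$
which is (2.2). □

**Lemma 2.3.** *Each $S_i$ is nonexpansive, and $\Phi$ is continuous with zero set $\mathfrak F$. The mapping $D=I-\frac13\sum_iS_i$ is $2$-Lipschitz, and*
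$$(\Phi(x)-\Phi(p))^2\le2\langle Dx-Dp,x-p\rangle,\qquad x,p\in C.\tag{2.3}$$

*Proof.* For $S_1,S_2$ use (2.1). The identity
$$\|S_3x-S_3y\|^2=\kappa\|x-y\|^2+(1-\kappa)\|Tx-Ty\|^2-\kappa(1-\kappa)\|(I-T)x-(I-T)y\|^2$$
shows that $S_3$ is nonexpansive if and only if $T$ is a $\kappa$-strict pseudocontraction.

With $w_i=(I-S_i)x-(I-S_i)p$, nonexpansiveness means $\|w_i\|^2\le2\langle w_i,x-p\rangle$. Averaging and applying Minkowski's inequality gives (2.3). The other claims are immediate. □

**Lemma 2.4.** *Let $C=C_1\supset C_2\supset\cdots$ be a finite or infinite sequence of nonempty closed convex sets, and let $x_n=P_{C_n}x_1$. Then*
$$\|x_n-x_1\|^2+\|z-x_n\|^2\le\|z-x_1\|^2,\qquad z\in C_n,\tag{2.4}$$
$$\sum_{k=1}^n\|x_{k+1}-x_k\|^2\le\|x_{n+1}-x_1\|^2.\tag{2.5}$$
*If $\{x_n\}$ is infinite and bounded, it converges strongly.*

*Proof.* Inequality (2.4) follows from $\langle x_n-x_1,z-x_n\rangle\ge0$. Taking $z=x_m$ with $m>n$ gives
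$$\|x_m-x_n\|^2\le\|x_m-x_1\|^2-\|x_n-x_1\|^2,$$
which implies the other claims. □

An *$\varepsilon$-evaluation* at $x\in C$ is a triple $y^1,y^2,y^3\in H$ with $\|y^i-S_ix\|\le\varepsilon$. It determines
$$
\begin{gathered}
\varphi=\Big(\frac13\sum_i\|x-y^i\|^2\Big)^{1/2},\qquad \xi=x-\frac13\sum_iy^i,\\
g(z)=\frac13\sum_i\|y^i-z\|^2-\|x-z\|^2=\varphi^2+2\langle\xi,z-x\rangle.
\end{gathered}
$$
Thus $g$ is affine. For an evaluation at $x_n$ we write $\varphi_n,\xi_n,g_n$.

**Lemma 2.5.** *Every $\varepsilon$-evaluation at $x$ has the following properties.*

(a) *$|\varphi-\Phi(x)|\le\varepsilon$ and $\|\xi-Dx\|\le\varepsilon$.*

(b) *$g(p)\le\psi(\Phi(p)+\varepsilon,\|x-p\|)^2$ for all $p\in C$.*

(c) *If $\sigma\ge0$ and $g(z)\le\sigma^2$, then $\varphi\le\sigma+2\|z-x\|$.*

*Proof.* Part (a) is the triangle inequality. For (b), note that $\|y^i-p\|\le\varepsilon+\|x-p\|+\|S_ip-p\|$. Minkowski's inequality gives
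$$g(p)\le(\|x-p\|+\Phi(p)+\varepsilon)^2-\|x-p\|^2.$$
For (c), we may assume $\varphi>\sigma$. Since $\|\xi\|\le\varphi$, we have $\varphi(\varphi-\sigma)\le\varphi^2-\sigma^2\le2\varphi\|z-x\|$. □

**Lemma 2.6** (see [18]). *There is an absolute constant $K$ such that, for $d\ge1$ and $0<q\le1$, the unit ball of $\mathbb R^d$ is covered by at most $Kd^{5/2}q^{-d}$ closed balls of radius $q$.*

Rogers treats $d\ge9$. For smaller $d$, the volume bound $(3/q)^d$ suffices.

## 3. Main Result

Like (1.1), the following algorithm uses each resolvent and each of $A,B,T$ once per step, and adds one half-space. It evaluates $T$ at $x_n$.

**Theorem 3.1.** *Assume (1.2), and let $\{\varepsilon_n\}$ be bounded and nonnegative. Put $C_1=C$. At step $n$, take any $\varepsilon_n$-evaluation $y_n^1,y_n^2,y_n^3$ at $x_n$ and set*
$$
\begin{gathered}
C_{n+1}=\Big\{z\in C_n:\frac13\sum_i\|y_n^i-z\|^2\le\|x_n-z\|^2+\psi(\eta+\varepsilon_n,R)^2\Big\},\\
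x_{n+1}=P_{C_{n+1}}x_1.
\end{gathered}\tag{3.1}
$$
*Then $\{x_n\}$ is well defined and converges strongly to some $\bar x\in C$. Moreover:*

(i) *$\|\bar x-x_1\|\le\|p-x_1\|$ for every $p$ as in (1.2), and, with $\varepsilon_*=\liminf\varepsilon_n$,*
$$\Phi(\bar x)\le\psi(\eta+\varepsilon_*,R)+\varepsilon_*.$$

(ii) *If all $\varepsilon_n\le\varepsilon$, then*
$$\min_{n\le N}\Phi(x_n)\le\psi(\eta+\varepsilon,R)+\varepsilon+\frac{2R}{\sqrt N}.$$

(iii) *If $\eta=\varepsilon_*=0$, then $\bar x=P_{\mathfrak F}x_1$.*

*Proof.* Let $p$ be as in (1.2). If $p\in C_n$, then $\|x_n-p\|\le R$ by (2.4), so $p\in C_{n+1}$ by Lemma 2.5(b). Hence all $C_n$ are nonempty, closed and convex, and $\|x_n-x_1\|\le\|p-x_1\|$. Lemma 2.4 gives strong convergence and the first part of (i).

By Lemma 2.5(a) and (c),
$$\Phi(x_n)\le\psi(\eta+\varepsilon_n,R)+\varepsilon_n+2\|x_{n+1}-x_n\|.$$
Passing to a subsequence with $\varepsilon_n\to\varepsilon_*$ completes (i). Combining the same inequality with (2.5) gives (ii).

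In case (iii), $\mathfrak F$ is nonempty. It is closed and convex, being an intersection of fixed point sets of nonexpansive mappings. Part (i) with $p=P_{\mathfrak F}x_1$ shows that $\bar x\in\mathfrak F$ and $\|\bar x-x_1\|\le\|p-x_1\|$. Thus $\bar x=p$. □

When $\eta=0$ and all $\varepsilon_n=0$, the number $R$ disappears from (3.1). We then obtain the conclusion of Theorem 1.1 with no extra information. In general, restarts remove the need to know $R$ and $\eta$.

**Theorem 3.2.** *Take arbitrary data, $\theta\in(0,1)$, $\rho_1>0$ and $C_1=C$. At step $n$, take an $\varepsilon_n$-evaluation at $x_n$ and set*
$$
\begin{gathered}
\sigma_n=\max\{\theta\varphi_n,\psi(\varepsilon_n,\rho_n)\},\qquad K_n=\{z\in C_n:g_n(z)\le\sigma_n^2\},\\
(C_{n+1},\rho_{n+1})=\begin{cases}(K_n,\rho_n)&\text{if }\operatorname{dist}(x_1,K_n)\le\rho_n,\\ (C,\rho_n/\theta)&\text{otherwise (a restart),}\end{cases}\\
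x_{n+1}=P_{C_{n+1}}x_1,
\end{gathered}\tag{3.2}
$$
*where $\operatorname{dist}(x_1,\emptyset)=\infty$.*

(i) *Suppose $\liminf\varepsilon_n=0$. There are finitely many restarts if and only if $\mathfrak F\ne\emptyset$. In that case $x_n\to P_{\mathfrak F}x_1$ strongly.*

(ii) *Suppose all $\varepsilon_n\le\varepsilon$. Let (1.2) hold with $R\ge\rho_1$, and let $\tau>\theta^{-2}\psi(\eta+\varepsilon,R)$. Then $\varphi_n\le\tau$, and hence $\Phi(x_n)\le\tau+\varepsilon$, for some*
$$n\le2+\frac{\log(R/\rho_1)}{\log(1/\theta)}+\frac{4R^2}{\theta^2(1-\theta)^3\tau^2}.$$

*Proof.* The restarts divide the run into phases. Each phase begins at $x_1$ and has a constant radius $\rho$, and Lemma 2.4 applies within it.

(i) Suppose there is a last phase, with radius $\rho$. Then $x_n\to\bar x$ with $\|\bar x-x_1\|\le\rho$. In that phase Lemma 2.5(c) gives
$$(1-\theta)\varphi_n\le\psi(\varepsilon_n,\rho)+2\|x_{n+1}-x_n\|.$$
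Along a subsequence with $\varepsilon_n\to0$ we obtain $\Phi(\bar x)=0$.

Conversely, let $\mathfrak F\neq\emptyset$, $p=P_{\mathfrak F}x_1$ and $R_0=\|p-x_1\|$. In a phase with $\rho\ge R_0$, induction with (2.4) and Lemma 2.5(b) gives $p\in K_n$. Such a phase never ends, so there is a last phase. Its limit $\bar x\in\mathfrak F$ satisfies $\|\bar x-x_1\|\le R_0$, either because $\rho<R_0$ or because $p\in C_n$ throughout the phase. Thus $\bar x=p$.

(ii) Let $p$ be as in (1.2), and suppose $\varphi_n>\tau$ for all $n\le N$. We claim that $p\in C_n$ and $\rho_n\le R/\theta$ for $n\le N+1$. This holds for $n=1$. If it holds for some $n\le N$, then
$$\psi(\varepsilon_n,\rho_n)\le\theta^{-1}\psi(\eta+\varepsilon,R)<\theta\varphi_n.$$
Hence $\sigma_n=\theta\varphi_n\ge\psi(\eta+\varepsilon,R)$, and $p\in K_n$ by (2.4) and Lemma 2.5(b). A restart can therefore occur only if $\rho_n<R$. The claim follows.

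Consequently, at most $1+\log(R/\rho_1)/\log(1/\theta)$ of the first $N$ steps are restarts. Every other step has length at least $(1-\theta)\tau/2$, by Lemma 2.5(c). By (2.5), the sum of the squares of these lengths is at most the sum of the squared radii of the phases. That sum is at most
$$\frac{R^2}{\theta^2(1-\theta^2)}\le\frac{R^2}{\theta^2(1-\theta)}.$$
Adding the two counts proves (ii). □

We now compare these algorithms with all others. A *method* knows $C,x_1,\alpha,\beta,\kappa,R,\eta,\varepsilon$. It chooses points of $C$ one at a time, possibly at random and using all earlier answers. At each point it receives an arbitrary $\varepsilon$-evaluation. An output counts as one of its points, and its other computations are unrestricted.

We measure the least residual among its points. Selecting the point with the smallest $\varphi$ loses at most $2\varepsilon$ against this value.

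**Theorem 3.3.** *Let $0<q\le1$, $t=q\eta+\varepsilon>0$, $\gamma>0$ and $M=2R+3t/q$. Suppose that $\nu$ closed balls of radius $q$ cover the unit ball of $H$. There is a deterministic method which, under (1.2), uses at most $\nu(1+4M^2R^2\gamma^{-4})$ points, one of which satisfies*
$$\Phi(x)\le\sqrt{2qRt}+\eta+\gamma.\tag{3.3}$$
*One may take $\nu=1$ if $q=1$, and $\nu\le Kd^{5/2}q^{-d}$ if $\dim H=d$.*

*Proof.* Translate so that $x_1=0$, and put $\mu=t/(qR)$. Cover the ball of radius $\mu R+\eta$ about $0$ by $\nu$ balls of radius $q(\mu R+\eta)=t+q\eta$. For each center $b$, start from $C_1=C$ and run
$$
\begin{gathered}
\zeta_n=\xi_n+\mu x_n-b,\\
C_{n+1}=\{z\in C_n:2\langle\zeta_n,x_n-z\rangle\ge\gamma^2\},\qquad x_{n+1}=P_{C_{n+1}}0.
\end{gathered}
$$
Stop after $N=\lfloor4M^2R^2\gamma^{-4}\rfloor+1$ evaluations, or when $C_{n+1}$ is empty.

Let $p$ be as in (1.2). Since $\|Dp\|\le\Phi(p)\le\eta$, some center $b$ lies within $t+q\eta$ of $\mu p+Dp$. In the corresponding run,
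$$\zeta_n=Dx_n-Dp+\mu(x_n-p)+f_n,\qquad\|f_n\|\le t+q\eta+\varepsilon=2t.\tag{3.4}$$
Put $\ell_n=\|x_n-p\|$. By (2.3),
$$
\begin{aligned}
2\langle\zeta_n,x_n-p\rangle&\ge(\Phi(x_n)-\Phi(p))^2+2\mu\ell_n^2-4t\ell_n\\
&\ge(\Phi(x_n)-\Phi(p))^2-2qRt.
\end{aligned}
$$

Suppose (3.3) fails at every point of this run. Then the right side exceeds $\gamma^2$, so $p\in C_n$ for all $n\le N+1$. By (2.4), $\ell_n\le R$, and (3.4) gives $\|\zeta_n\|\le2R+\mu R+2t\le M$. Every step therefore has length at least $\gamma^2/(2M)$. Now (2.5) yields $N\gamma^4/(4M^2)\le R^2$, contrary to the choice of $N$. □

**Theorem 3.4.** *Let $0<q\le1$, $t=q\eta+\varepsilon>0$ and $\varepsilon\le qR^2/(R+\eta)$. Put*
$$\Lambda=\begin{cases}\psi(t,qR)-2\varepsilon&\text{if }\eta>0,\\ \sqrt{2qR\varepsilon}&\text{if }\eta=0.\end{cases}$$
*Fix any $\alpha,\beta,\kappa$, and let $C=H$, $x_1=0$ and $F=G=0$.*

(i) *Let $\dim H=d\ge3$. For every method and every $N$, there are $A,B,T$ satisfying (1.2), and $\varepsilon$-evaluations, such that with probability at least $1-Nq^{d-2}$ the first $N$ points all have $\Phi\ge\Lambda$.*

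(ii) *Let $q=1$ and let the method be deterministic. If $\dim H\ge N+3$, such data and evaluations can be chosen so that the first $N$ points all have $\Phi\ge\Lambda$. If $H$ is nonseparable, this can be arranged for the entire infinite run.*

*Proof.* Write $H=E\oplus\mathbb R^2$, and let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors with sum zero. Put
$$\rho=qR,\qquad c_0=\frac R{R+\eta},\qquad c_1=c_0-\frac\varepsilon\rho,\qquad L_j=\sqrt{1-c_j^2}.$$
Then $0\le c_1\le c_0\le1$. Fix $p\in E$ with $\|p\|\le R$. Let $\pi(h)$ be the projection of $h-p$ onto the closed ball of radius $\rho$ about $0$ in $E$. Define
$$S_i(h,w)=\Big(c_0h-(c_0-c_1)\pi(h),\ \big(\eta L_0+L_1\|\pi(h)\|\big)e_i\Big).\tag{3.5}$$

First, we show that these mappings come from admissible data. For $h,h'\in E$, let $a=\pi(h)-\pi(h')$ and $b=h-h'-a$. Firm nonexpansiveness of the projection gives $\langle a,b\rangle\ge0$. Hence
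$$
\begin{aligned}
\|S_i(h,w)-S_i(h',w')\|^2&\le\|c_0b+c_1a\|^2+L_1^2\|a\|^2\\
&=c_0^2\|b\|^2+2c_0c_1\langle a,b\rangle+\|a\|^2\le\|h-h'\|^2.
\end{aligned}
$$
So each $S_i$ is nonexpansive. Set
$$A=\frac{I-S_1}{2\alpha},\qquad B=\frac{I-S_2}{2\beta},\qquad T=\frac{S_3-\kappa I}{1-\kappa}.$$
By the equivalences in the proof of Lemma 2.3, these have the required constants $\alpha,\beta,\kappa$. Both resolvents are the identity, so the data reproduce (3.5). Condition (1.2) holds because $\pi(p)=0$ and
$$\Phi(p,0)^2=(1-c_0)^2\|p\|^2+\eta^2L_0^2\le\eta^2c_0^2+\eta^2L_0^2=\eta^2.$$

Next, consider a point $(h,w)$ with $\|h-p\|\ge\rho$, and put $\Gamma=\eta L_0+\rho L_1$. Here $\|\pi(h)\|=\rho$, so
$$y^i=(c_0h,\Gamma e_i),\qquad i=1,2,3,\tag{3.6}$$
is an $\varepsilon$-evaluation which does not depend on $p$. We give this answer at all such points, and exact answers elsewhere. We claim that
$$\Phi(h,w)\ge\Lambda\quad\text{whenever }\|h-p\|\ge\rho.\tag{3.7}$$

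The $\mathbb R^2$-components contribute $\frac13\sum_i\|w-\Gamma e_i\|^2=\|w\|^2+\Gamma^2$ to $\Phi^2$. If $\eta=0$, then $\Gamma^2=2\rho\varepsilon-\varepsilon^2$, and the $E$-components contribute $\varepsilon^2$. This proves (3.7) in that case.

If $\eta>0$, let $L(s)=\sqrt{1-\rho^2/(\rho+s)^2}$ for $s\ge0$. This function is concave, with $L(0)=0$, $L\le1$ and $L(q\eta)=L_0$. Also
$$c_0-\frac\rho{\rho+t}=\frac{\rho\varepsilon}{(\rho+q\eta)(\rho+t)}\le\frac\varepsilon\rho,$$
so $L_1\ge L(t)$. By concavity,
$$\eta L_0\ge q\eta L(q\eta)\ge\frac{(t-\varepsilon)^2}{t}L(t)\ge tL(t)-2\varepsilon.$$
Therefore $\Gamma\ge(\rho+t)L(t)-2\varepsilon=\psi(t,\rho)-2\varepsilon$, which proves (3.7).

Finally, fix the random choices of the method and run it with the answers (3.6) at every point. This gives points $(h_n,w_n)$ independent of $p$. If $\|h_n-p\|\ge\rho$ for all $n\le N$, then by induction the run on the data (3.5) has the same first $N$ points. By (3.7), they all have $\Phi\ge\Lambda$.

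For (i), choose $p$ uniformly in the ball of radius $R$ in $E$. Each event $\|h_n-p\|<\rho$ has probability at most $q^{d-2}$. A union bound, followed by averaging over the random choices of the method, gives a fixed $p$ with the stated property.

For (ii), choose $p\in E$ of norm $R$ orthogonal to all the relevant $h_n$. Then $\|h_n-p\|\ge R=\rho$. □

## 4. Applications

Fix $R,\eta,\varepsilon$. Let $N_d(\tau)$ be the least $N$ for which some method in $\mathbb R^d$ has, with probability at least $1/2$, a point with $\Phi\le\tau$ among its first $N$ points. This is required for all data satisfying (1.2) and all $\varepsilon$-evaluations.

**Theorem 4.1.** (a) *Let $\varepsilon=0$ and $\eta>0$. If $\tau>\psi(\eta,R)$, then $\sup_dN_d(\tau)<\infty$. If $\eta<\tau<\psi(\eta,R)$, then*
$$1<\frac{\psi(\eta,R)}\tau\le\liminf_{d\to\infty}N_d(\tau)^{1/d}\le\limsup_{d\to\infty}N_d(\tau)^{1/d}\le\frac{\sqrt{2R\eta}}{\tau-\eta}.$$

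(b) *Let $\eta=0$ and $0<\varepsilon<R$. If $\tau>\sqrt{2R\varepsilon}$, then $\sup_dN_d(\tau)<\infty$. If $\sqrt2\varepsilon\le\tau<\sqrt{2R\varepsilon}$, then*
$$\lim_{d\to\infty}N_d(\tau)^{1/d}=\frac{2R\varepsilon}{\tau^2}.$$

*Proof.* Boundedness follows from Theorem 3.1(ii) in (a), and from Theorem 3.3 with $q=1$ in (b).

Whenever $\Lambda>\tau$, Theorem 3.4(i) gives $N_d(\tau)\ge\frac12q^{2-d}$. In (a), $\Lambda=q\psi(\eta,R)$, and we let $q\downarrow\tau/\psi(\eta,R)$. In (b), we let $q\downarrow\tau^2/(2R\varepsilon)$; the condition $\varepsilon\le qR$ holds because $\tau\ge\sqrt2\varepsilon$.

For the upper limits, apply Theorem 3.3 with $q<(\tau-\eta)/\sqrt{2R\eta}$ in (a) and $q<\tau^2/(2R\varepsilon)$ in (b). In both cases $q<1$, and $\gamma=\tau-\eta-\sqrt{2qRt}$ is positive and independent of $d$. Thus $\limsup_dN_d(\tau)^{1/d}\le1/q$. Now let $q$ increase to its bound. □

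The next result concerns problems whose approximate solutions escape to infinity. For unbounded $C$, put
$$\Omega=\liminf_{p\in C,\ \|p\|\to\infty}\|p\|\,\Phi(p).$$

**Theorem 4.2.** *With exact evaluations, algorithm (3.2) satisfies*
$$\inf_n\Phi(x_n)\le\theta^{-2}\sqrt{2\Omega}.$$
*Conversely, let $C=H$ be nonseparable and $\omega>0$. For every deterministic rule that chooses its points from earlier exact evaluations, there are data with $\Omega\le\omega^2/2$ on which all its points have $\Phi\ge\omega$.*

Thus $\Omega=0$ suffices for finding arbitrarily good approximate solutions. In nonseparable spaces, the weaker condition $\inf\Phi=0$ does not.

*Proof.* Assume $\Omega<\infty$, and choose $p_k$ with $\|p_k\|\to\infty$ and $\|p_k\|\Phi(p_k)\to\Omega$. Then $\psi(\Phi(p_k),\|p_k-x_1\|)\to\sqrt{2\Omega}$, and Theorem 3.2(ii) gives the first claim.

For the converse, use $H=E\oplus\mathbb R^2$ and $e_1,e_2,e_3$ as above. Run the rule with the constant answers $y^i=(0,\omega e_i)$. Its points lie in $E_0\oplus\mathbb R^2$ for a separable closed subspace $E_0\subset E$. Choose orthonormal $f_1,f_2,\ldots\in E$ orthogonal to $E_0$, and put $p_k=(k\omega f_k,0)$. Define
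$$S_i=(0,\omega e_i)\ \text{ on }E_0\oplus\mathbb R^2,\qquad S_ip_k=\big(\omega\sqrt{k^2-1}\,f_k,0\big).$$
For $x\in E_0\oplus\mathbb R^2$ we have $\|S_ip_k-S_ix\|=k\omega\le\|p_k-x\|$. Orthogonality also gives $\|S_ip_k-S_ip_l\|\le\|p_k-p_l\|$.

By the Kirszbraun–Valentine theorem [19], a nonexpansive mapping from a subset of a Hilbert space into that space extends nonexpansively to the whole space. Extend each $S_i$, and define the data as in Theorem 3.4. The answers given were exact, and $\Phi\ge\omega$ on $E_0\oplus\mathbb R^2$. Finally,
$$\|p_k\|\Phi(p_k)=\omega^2k\big(k-\sqrt{k^2-1}\big)\longrightarrow\omega^2/2.\qquad\square$$

Lastly, the unmodified iteration (1.1) attains the optimal accuracy up to a constant factor when its parameters stay away from the endpoints.

**Theorem 4.3.** *Take arbitrary data and $0<\chi\le1/2$. Suppose that $r_n/(2\alpha)$, $s_n/(2\beta)$, $\delta_n$ and $\lambda_n=(1-\alpha_n)/(1-\kappa)$ all lie in $[\chi,1-\chi]$. Run (1.1) with exact evaluations, stopping if $C_{n+1}=\emptyset$. There is a constant $K_\chi$, depending only on $\chi$, such that*
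$$\inf_n\Phi(x_n)\le K_\chi\inf_{p\in C}\psi(\Phi(p),\|p-x_1\|).$$

*Proof.* Fix $p\in C$, and put $\eta=\Phi(p)$ and $R=\|p-x_1\|$. The sign $\lesssim$ hides constants depending only on $\chi$. Let
$$W_n=(1-\lambda_n)I+\lambda_nS_3,\qquad Z_n=\delta_nU_{r_n}+(1-\delta_n)V_{s_n},\qquad Y_n=W_nZ_n,$$
so that $y_n=Y_nx_n$. Each $Q\in\{U_{r_n},V_{s_n},W_n\}$, with the corresponding $S_i$, satisfies
$$\|Qx-Qy\|^2\le\|x-y\|^2-\chi\|(I-Q)x-(I-Q)y\|^2,\tag{4.1}$$
$$\chi\|x-S_ix\|\le\|x-Qx\|\le\|x-S_ix\|.\tag{4.2}$$
For the first two mappings this is Lemma 2.2. For $W_n$ it follows by expanding the convex combination.

By (4.2), and since $I-W_n$ is $2$-Lipschitz, the vectors $p-U_{r_n}p$, $p-V_{s_n}p$, $(I-W_n)Z_np$ and $p-Y_np$ all have norm $\lesssim\eta$. Put
$$\Delta_n=\|x_n-p\|^2-\|y_n-Y_np\|^2\ge0.$$
Applying (4.1) to the three mappings and using convexity of the squared norm, we get
$$\|x_n-U_{r_n}x_n\|^2+\|x_n-V_{s_n}x_n\|^2+\|(I-W_n)z_n\|^2\lesssim\eta^2+\Delta_n.$$
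Also $\|(I-W_n)x_n\|\le\|(I-W_n)z_n\|+2\|x_n-z_n\|$. Hence (4.2) gives $\Phi(x_n)^2\lesssim\eta^2+\Delta_n$.

If $p\in C_n$, then $\|x_n-p\|\le R$, so $\Delta_n\le2R(\|x_n-p\|-\|y_n-Y_np\|)$. Therefore
$$\Phi(x_n)^2\lesssim\eta^2+R\eta+R\max\{0,\|x_n-p\|-\|y_n-p\|\}.$$
If $p\in C_n\setminus C_{n+1}$ for some $n$, the last term vanishes for that $n$. Otherwise $p$ belongs to every $C_n$, and $\{x_n\}$ converges by Lemma 2.4. Then $\|x_n-y_n\|\le2\|x_{n+1}-x_n\|\to0$, so the last term tends to zero. In both cases $\inf_n\Phi(x_n)\lesssim\psi(\eta,R)$. □
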